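# Convergence of proper multisplittings built from splittings of different types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multisplitting of a semimonotone matrix converges if all its splittings are proper weak regular of type I. We ask for which matrices this remains true, for all weights and any number of splittings, when splittings of type II are also admitted. For a square monotone matrix $A$, it does so if and only if $A^{-1}$ can be permuted to a block triangular form in which each diagonal block is a scalar or a positive diagonal scaling of one particular $3\times3$ matrix. More generally, a relaxation parameter $\omega\in(0,2)$ makes all these multisplittings converge if and only if $\omega\le 2-\kappa(A)^{1/3}$, for an explicit invariant $\kappa(A)$. If $A^{-1}$ has a fully indecomposable component of order greater than ten, then one of them diverges for every $\omega>0$. The criterion extends to rectangular semimonotone matrices with $A^\dagger A\ge0$ and $AA^\dagger\ge0$. For semimonotone matrices of full row rank, we determine the zero patterns of $A^\dagger$ that force convergence.

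*Keywords:* Moore–Penrose inverse; Proper splitting; Weak regular splitting of type II; Multisplitting; Relaxation; Zero pattern.

*AMS subject classifications:* 15A09, 15B48, 65F10.

## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
whose least squares solution of minimum norm is $A^\dagger b$. Berman and Plemmons [2] compute this vector by the iteration $x^{i+1}=U^\dagger Vx^i+U^\dagger b$. Here $A=U-V$ is a *proper splitting*, that is, $U$ has the same range and null space as $A$. Such a splitting is called *proper weak regular*

(i) *of type I* if $U^\dagger\ge0$ and $U^\dagger V\ge0$,

(ii) *of type II* if $U^\dagger\ge0$ and $VU^\dagger\ge0$.

A splitting of either type converges exactly when $A$ is *semimonotone*, that is, $A^\dagger\ge0$ [2, 4, 9]. A nonsingular semimonotone matrix is called *monotone*.

Several splittings can be used together. A *proper multisplitting* $(U_k,V_k,E_k)_{k=1}^p$ consists of proper splittings $A=U_k-V_k$ and nonnegative diagonal $n\times n$ matrices $E_k$ with sum $I$. Put
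$$H=\sum_{k=1}^pE_kU_k^\dagger V_k,\qquad G=\sum_{k=1}^pE_kU_k^\dagger,\qquad H_\omega=(1-\omega)I+\omega H .$$
The associated scheme with relaxation parameter $\omega>0$ is
$$x^{i+1}=H_\omega x^i+\omega Gb,\qquad i=0,1,2,\dots\tag{1.2}$$
The usual scheme has $\omega=1$. O'Leary and White [10] proved that $\rho(H)<1$ if $A$ is monotone and all the splittings are of type I. Climent and Perea [6] extended this to semimonotone matrices. Other weighting schemes and further convergence conditions are studied in [5, 12, 14].

Giri and Mishra [8] compare splittings of different types, and then propose multisplittings as a way to handle many splittings at once. Their multisplittings, however, contain only splittings of type I. Putting the two parts of their paper together leads to the following question.

*For which matrices can splittings of both types be combined freely, and when can relaxation repair a failure?*

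We do not claim the mere possibility of failure as new. To our knowledge, however, earlier convergence results give sufficient conditions only, and these matrices have not been characterized even in the nonsingular case.

Theorem 4.6 answers the question for all monotone matrices and gives the exact range of $\omega$. For $\omega=1$, every fully indecomposable component of $A^{-1}$ must be a scalar or, up to permutations and positive diagonal scalings, the matrix
$$K_0=\begin{pmatrix}1&0&1\\0&1&1\\1&1&0\end{pmatrix}.\tag{1.3}$$
Under-relaxation admits further components, all of order at most ten. Theorem 5.1 extends the answer to semimonotone matrices with $A^\dagger A\ge0$ and $AA^\dagger\ge0$. Theorem 5.3 treats full row rank at the level of zero patterns.

Some of the ideas come from other subjects. Isolating a cycle by scaling is a device from the theory of sign stability [11], and the exclusion of even cycles is the classical condition for sign-nonsingularity [1]. The threshold $8=\sec^3(\pi/3)$ found below is also the constant in the secant condition for a feedback loop of length three [13].

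Section 2 fixes notation. Section 3 reduces the question to the location of the zeros of a determinant. Sections 4 and 5 treat square and rectangular matrices, respectively, and Section 6 contains concluding remarks.

## 2. Preliminaries

Matrix inequalities are entrywise, $\circ$ is the entrywise product, and $\rho$ is the spectral radius. The *pattern* of a matrix is the zero-one matrix marking its nonzero entries. The *digraph* of a square matrix $(b_{ij})$ has an arc $i\to j$ when $i\ne j$ and $b_{ij}\neq0$. Cycles are directed, and a *triangle* is a cycle of length three.

For a proper splitting, $U^\dagger U=A^\dagger A$ and $UU^\dagger=AA^\dagger$, since these are orthogonal projectors onto the same subspaces. Hence $U^\dagger$ has the same range as $A^\dagger$, and
$$A^\dagger-U^\dagger=U^\dagger VA^\dagger=A^\dagger VU^\dagger,\qquad H=(A^\dagger-G)A.\tag{2.1}$$
In particular, $A^\dagger b$ is a fixed point of (1.2). The scheme converges to it from every starting vector if and only if $\rho(H_\omega)<1$.

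We use the following standard results.

**Theorem 2.1** (Chapter 4, [3]). *By permuting its rows and columns, a nonsingular matrix can be made block upper triangular, with irreducible diagonal blocks that have no zero diagonal entry. The blocks are unique up to their order and permutations of their rows and columns.*

These blocks are the fully indecomposable components, or simply the *components*, of the matrix.

**Theorem 2.2** (symmetric case of [7]). *A nonnegative orthogonal projector of rank $r\ge1$ has the form $LL^T$, where $L\ge0$ has $r$ orthonormal columns. In particular, these columns have disjoint supports.*

**Theorem 2.3** (Hurwitz). *If polynomials of bounded degree converge coefficientwise to a nonzero polynomial, then each zero of the limit is a limit of their zeros.*

## 3. Proper weak regular multisplittings of different types

We begin by naming the multisplittings to be studied.

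**Definition 3.1.** A proper multisplitting is *mixed* if each of its splittings is proper weak regular of type I or of type II. It is *of type II* if each is of type II; this is a special case of a mixed multisplitting. It is *strongly divergent* if $\rho(H_\omega)>1$ for every $\omega>0$.

Permuting the rows and columns of $A$, with the corresponding changes in $U_k$ and $E_k$, preserves the types and the spectrum of $H$. We use this without further comment.

The first lemma determines, up to closure, which matrices $G$ occur.

**Lemma 3.2.** *Let $A\in\mathbb R^{m\times n}$ be semimonotone of rank $m$, and let $B=A^\dagger$.*

*(a) Every mixed multisplitting satisfies $0\le U_k^\dagger\le B$. Hence $G=B\circ W$ for some $W$ with entries in $[0,1]$.*

*(b) For every $W$ with entries in $(0,1]$, some multisplitting of type II with $p=n$ has $G=B\circ W$.*

*(c) The eigenvalues of $H_\omega$ are the numbers $1-\omega\nu$, where $\nu$ runs over the eigenvalues of $AG$, together with $n-m$ copies of $1-\omega$.*

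*(d) Let $0<\omega<2$. Then $\rho(H_\omega)<1$ if and only if $B^TG$ is nonsingular and*
$$f(s)=\det(I+sAG)=\frac{\det\big(B^T(B+sG)\big)}{\det (B^TB)}$$
*has no zero with $\operatorname{Re}s\ge-\omega/2$.*

*Proof.* Part (a) follows from (2.1).

For (b), put $D_k=\operatorname{diag}(w_{k1},\dots,w_{km})$, $U_k=D_k^{-1}A$ and $E_k=e_ke_k^T$. Since $A$ has full row rank, the splittings are proper. Moreover, $U_k^\dagger=BD_k\ge0$ and $V_kU_k^\dagger=I-D_k\ge0$. Finally, $G=\sum_kE_kBD_k=B\circ W$.

Part (c) holds because $H=(B-G)A$ and $A(B-G)=I-AG$.

For (d), note that $A=(B^TB)^{-1}B^T$ and that the zeros of $f$ are the numbers $-1/\nu$ with $\nu\ne0$. Now apply (c) and the identity
$$|1-\omega\nu|^2=1+\omega|\nu|^2\big(\omega-2\operatorname{Re}(1/\nu)\big),\qquad\nu\neq0.\tag{3.1}$$
∎

**Definition 3.3.** A matrix $B\ge0$ of full column rank is *admissible* if, for every $W\ge0$, all eigenvalues of $B^\dagger(B\circ W)$ have nonnegative real part. Equivalently,
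$$\det\big(B^T(B\circ W+\zeta B)\big)\ne0\quad\text{whenever }W\ge0\text{ and }\operatorname{Re}\zeta>0.\tag{3.2}$$

**Lemma 3.4.** *Let $A$ be semimonotone of full row rank. If $A^\dagger$ is not admissible, then $A$ has a strongly divergent multisplitting of type II.*

*Proof.* Choose $W\ge0$ that gives an eigenvalue with negative real part. After a small perturbation and multiplication by a positive number, $W$ has entries in $(0,1]$ and still gives such an eigenvalue. Apply Lemma 3.2 (b) and (c). ∎

One splitting of each type can already produce strong divergence.

**Example 3.5.** The matrix
$$A=\begin{pmatrix}3&-2&3\\-2&3&-2\end{pmatrix},\qquad A^\dagger=\frac1{10}\begin{pmatrix}3&2\\4&6\\3&2\end{pmatrix},$$
appears in Section 4 of [8]. The splitting with $U_1=A\operatorname{diag}(2,1,2)$ is of type I, with spectral radius $1/2$. The one with $U_2=\operatorname{diag}(1,3)A$ is of type II, with spectral radius $2/3$. For $E_1=\operatorname{diag}(1,0,1)$ and $E_2=I-E_1$,
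$$H=\begin{pmatrix}1/4&0&1/4\\-4/5&6/5&-4/5\\1/4&0&1/4\end{pmatrix}.$$
Thus $H_\omega$ has the eigenvalue $1+\omega/5$.

## 4. Mixed multisplittings of monotone matrices

In this section $A$ is monotone and $B=A^{-1}$, so the factor $B^T$ can be cancelled in $f$ and in (3.2).

**Definition 4.1.** An *arrowhead* is a matrix that can be brought, by permuting rows and columns, to the form
$$K=\begin{pmatrix}\operatorname{diag}(d_1,\dots,d_q)&v\\u^T&0\end{pmatrix},\qquad q\ge2,\quad d_j,u_j,v_j>0 .$$
Its determinant is $-d_1\cdots d_q\sum_ju_jv_j/d_j\neq0$. Its *shares* are the numbers
$$c_j=\frac{u_jv_j/d_j}{\sum_iu_iv_i/d_i},\qquad j=1,\dots,q.$$
They are the relative sizes of the nonzero terms of the determinant, so they do not depend on the permutations.

Assign to each component of $A^{-1}$ the value

- $0$ if it has order one,
- $\max_j(1-c_j)/c_j$ if it is an arrowhead,
- $\infty$ otherwise.

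Let $\kappa(A)$ be the largest of these values.

The value of an arrowhead of order $q+1$ is at least $q-1$, with equality exactly when its shares are equal. The next two lemmas explain why arrowheads appear.

**Lemma 4.2.** *If a square matrix $B$ is admissible and has a positive diagonal, then every cycle in its digraph is a triangle.*

*Proof.* Let $C$ be a cycle of length $l$. Let $Y$ be a nonempty set of vertices of $C$ that induces an acyclic subdigraph of the digraph of $B$. Choose $h_i\in(0,1)$ for $i\in Y$ so that $h_i>h_j$ for every arc $i\to j$ within $Y$. Put
$$(\alpha_i,\beta_i)=(h_i,-h_i)\quad(i\in Y),\qquad(\alpha_i,\beta_i)=(1,1)\quad(i\notin Y).$$
Whenever $b_{ij}>0$, we have $\alpha_i+\beta_j>0$, except that this sum is zero for $i=j\in Y$.

For $t>0$, set $w_{ij}=t^{\alpha_i+\beta_j}/b_{ij}$ if $i\to j$ is an arc of $C$ or $i=j\notin Y$. Set $w_{ij}=0$ otherwise. In $B\circ W+\zeta B$, divide row $i$ by $t^{\alpha_i}$ and column $j$ by $t^{\beta_j}$, and let $t\to\infty$.

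The limit matrix has diagonal entries $b_{ii}\zeta$ for $i\in Y$ and $1$ for $i\notin Y$. Its off-diagonal entries are $1$ on the arcs of $C$ and $0$ elsewhere. Its determinant is
$$\Big(\prod_{i\in Y}b_{ii}\Big)\zeta^{|Y|}+(-1)^{l-1}.\tag{4.1}$$
By (3.2) and Theorem 2.3, this polynomial has no zero with positive real part.

Taking $|Y|=1$ shows that $l$ is odd. In particular, there are no cycles of length two, so three vertices induce an acyclic subdigraph unless they form a triangle.

Suppose that $l\ge5$, and let $a\to b\to c\to d$ be part of $C$. If $\{a,b,c\}$ forms a triangle, then $c\to a$ and $c\to d$, so $\{a,c,d\}$ does not. We can therefore choose $Y$ with $|Y|=3$. Then (4.1) has a zero with argument $\pi/3$, a contradiction. ∎

**Lemma 4.3.** *If a square matrix $B$ is admissible, then each of its components of order greater than one is an arrowhead.*

*Proof.* Bring $B$ to the form of Theorem 2.1 and fix such a component. Its digraph is strongly connected, so by Lemma 4.2 each arc lies on a triangle.

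Suppose that two triangles $a\to b\to c\to a$ and $a\to d\to e\to a$ meet only in $a$. Move columns $b,c,a$ to positions $a,b,c$, respectively. The new matrix is admissible and has a positive diagonal. Its digraph contains the cycle $a\to d\to e\to c\to b\to a$, contrary to Lemma 4.2.

Thus two triangles that meet share at least two vertices. Any two pairs of vertices in one triangle intersect, so meeting is a transitive relation on triangles. By connectivity, any two triangles share at least two vertices. They also share an arc, since there are no cycles of length two.

We claim that all triangles have an arc in common. This is clear if there is only one. Otherwise, take two of them, $a\to b\to c\to a$ and $a\to b\to d\to a$. A triangle not containing both $a$ and $b$ would have vertex set $\{a,c,d\}$ or $\{b,c,d\}$. The first set has two arcs entering $a$, and the second has two arcs leaving $b$. Neither forms a triangle, which proves the claim.

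The arcs of the component are therefore $a\to b$, together with $b\to j$ and $j\to a$ for each of its other vertices $j$. Interchanging columns $a$ and $b$ gives an arrowhead with its zero corner at $(b,b)$. ∎

For the converse, we first show that $G$ keeps the nonzero entries of the components.

**Lemma 4.4.** *Let $\kappa(A)<\infty$, and let $B$ be in the form of Theorem 2.1. For every mixed multisplitting, $G$ is block upper triangular and its diagonal blocks have the same patterns as those of $B$. In particular, $G$ is nonsingular.*

*Proof.* Each row of $G$ is a convex combination of the corresponding rows of the matrices $U_k^{-1}\ge0$. It is thus enough to treat one matrix $X=U_k^{-1}$. Since $0\le X\le B$, it is block upper triangular, and its diagonal blocks are nonsingular. This settles the blocks of order one.

Let $K$ be an arrowhead component and $X_0$ the corresponding block of $X$. For a splitting of type I, the diagonal block $T=I-X_0K^{-1}$ of $U_k^{-1}V_k$ is nonnegative, and $TK=K-X_0\le K$. If $t_{ij}>0$, then the support of row $j$ of $K$ is contained in that of row $i$. In an arrowhead this forces $i=j$. Hence $X_0=(I-T)K$ with $I-T$ diagonal and nonsingular, so $X_0$ has the pattern of $K$.

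For type II, apply the same argument to $I-K^{-1}X_0$ and the columns of $K$. ∎

The following estimate produces the cube root in the main theorem.

**Lemma 4.5.** *Let $1\le\gamma\le2$, and let $c_1,\dots,c_q\ge1/(1+\gamma^3)$ have sum one. Let $\operatorname{Re}s\ge\gamma/2-1$, and let all $x_j,y_j,z_j$ belong to $\{1+ws:0<w\le1\}$. Then*
$$\sum_{j=1}^qc_j\frac{x_jy_j}{z_j}\ne0 .$$

*Proof.* Every point of the segment $[1,1+s]$ has real part at least $\gamma/2$. If $s$ is real, all terms are positive. By conjugation, we may assume that $\operatorname{Im}s>0$.

Consider the plane triangle with vertices $0$, $1$ and $1+s$. Let $\theta_0$ be its angle at $0$ and $\phi$ its angle at $1$. From $\operatorname{Re}(1+s)\ge1/2$ we get $|1+s|\ge|s|$. Hence
$$0<\theta_0<\pi/2,\qquad\theta_0\le\phi,\qquad\phi+\theta_0<\pi .$$
By the law of sines, the point of the segment with argument $\theta\in[0,\theta_0]$ has modulus
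$$r(\theta)=\frac{\sin\phi}{\sin(\phi+\theta)} .$$
The function $g=\log r$ is strictly convex, and $g(0)=0$.

*Step 1: bounds for one term.* Let $\tau=xy/z$, where the points $x,y,z$ of the segment have arguments $\alpha,\beta,\delta\in(0,\theta_0]$. The argument of $\tau$ is $\vartheta=\alpha+\beta-\delta\in(-\theta_0,2\theta_0)$.

If $\vartheta=-\psi\le0$, then $\delta=\alpha+\beta+\psi$. A convex function vanishing at zero is superadditive, so $g(\delta)\ge g(\alpha)+g(\beta)+g(\psi)$. Thus
$$|\tau|\le1/r(\psi).\tag{4.2}$$

If $\vartheta\ge\theta_0$, then $\vartheta/2>0$ and $(\vartheta+\delta)/2\ge\delta$. The slope of $g$ over $[\vartheta/2,(\vartheta+\delta)/2]$ therefore exceeds its slope over $[0,\delta]$. It follows that
$$g(\alpha)+g(\beta)\ge2g\big((\vartheta+\delta)/2\big)>2g(\vartheta/2)+g(\delta).$$
Thus
$$|\tau|>r(\vartheta/2)^2.\tag{4.3}$$

*Step 2: a separating functional.* Suppose that $\sum_jc_j\tau_j=0$, where $\tau_j=x_jy_j/z_j$. Number the terms so that $\tau_1$ has the largest argument, and call this argument $2\eta$. Then $\eta<\theta_0$. The terms do not lie in an open half-plane bounded by a line through zero, so $2\eta+\theta_0>\pi$. Consequently $\theta_0>\pi/3$ and $2\eta>\theta_0$.

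Define the real linear functional
$$\ell(\tau)=\operatorname{Im}\big(e^{\mathrm i(\phi-\eta)}\tau\big)=|\tau|\sin(\phi-\eta+\arg\tau).$$
By (4.3),
$$\ell(\tau_1)>\lambda:=\frac{\sin^2\phi}{\sin(\phi+\eta)}>0 .$$

We claim that $\ell(\tau_j)\ge-\lambda/\gamma^3$ for all $j$. Since $\phi>\eta$, the angle $\phi-\eta+\arg\tau_j$ lies in $(-\pi/2,\pi)$. So $\ell(\tau_j)$ can be negative only if $\arg\tau_j=-\psi$ with $\psi>\phi-\eta>0$. In that case (4.2) gives
$$-\frac{\ell(\tau_j)}{\lambda}\le\frac{\sin(\phi+\eta)\,\sin(\phi+\psi)\,\sin(\psi+\eta-\phi)}{\sin^3\phi}.$$
The angles $\pi-\phi-\eta$, $\pi-\phi-\psi$ and $\psi+\eta-\phi$ lie in $(0,\pi)$ and have mean $2\pi/3-\phi$. By concavity of $\log\sin$, the right-hand side is at most
$$\frac{\sin^3(\phi+\pi/3)}{\sin^3\phi}=r(\pi/3)^{-3}.$$
As $\theta_0>\pi/3$, the segment contains a point of argument $\pi/3$. Its modulus is twice its real part, so $r(\pi/3)\ge\gamma$. This proves the claim.

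We now obtain the contradiction
$$0=\sum_jc_j\ell(\tau_j)>\lambda\Big(c_1-\frac{1-c_1}{\gamma^3}\Big)\ge0 .$$
∎

We can now prove the main result.

**Theorem 4.6.** *Let $A\in\mathbb R^{n\times n}$ be monotone, and let $\kappa=\kappa(A)$.*

*(a) For $0<\omega<2$, the following are equivalent:*

- *(i) $\rho(H_\omega)<1$ for every mixed multisplitting of $A$;*
- *(ii) $\rho(H_\omega)\le1$ for every multisplitting of $A$ of type II;*
- *(iii) $\omega\le2-\kappa^{1/3}$.*

*(b) If $\kappa\le8$, then each mixed multisplitting has $\rho(H_\omega)<1$ for all sufficiently small $\omega>0$. If $\kappa>8$, then some multisplitting of type II is strongly divergent.*

*Proof.* If $\kappa=\infty$, Lemmas 4.3 and 3.4 give a strongly divergent multisplitting of type II, and both parts follow. Assume that $\kappa<\infty$.

*Convergence.* Take a mixed multisplitting. By Lemmas 3.2 and 4.4, $G=B\circ W$ is nonsingular, and $0<w_{ij}\le1$ at the nonzero positions of the components. The polynomial $f(s)=\det(B+sG)/\det B$ has one factor for each component. For $\operatorname{Re}s>-1$, a component of order one contributes a nonzero number $1+ws$. An arrowhead contributes
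$$z_1\cdots z_q\sum_{j=1}^qc_j\frac{x_jy_j}{z_j},\tag{4.4}$$
where $x_j,y_j,z_j$ are the nonzero numbers $1+ws$ at the positions of $u_j,v_j,d_j$.

Suppose that (iii) holds. If there is an arrowhead component, then $\gamma=2-\omega$ satisfies $1\le\kappa\le\gamma^3$, and every share is at least $1/(1+\gamma^3)$. By Lemma 4.5, the factors (4.4) do not vanish for $\operatorname{Re}s\ge-\omega/2$. Lemma 3.2 (d) gives (i), which implies (ii).

If $\kappa\le8$, the same argument with $\gamma=2$ shows that $f$ has no zero with $\operatorname{Re}s\ge0$. All eigenvalues of $AG$ then have positive real part. By Lemma 3.2 (c), this proves the first assertion of (b).

*Divergence.* If $\kappa=0$, then (iii) always holds. Otherwise, choose an arrowhead component with $(1-c_1)/c_1=\kappa$. Let $W$ equal $1$ at the positions of $u_1,v_1,d_2,\dots,d_q$, and $0$ elsewhere. With $z=1+s$, the factor (4.4) becomes
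$$c_1z^{q-2}(z^3+\kappa).$$
It vanishes at $z=\kappa^{1/3}e^{\mathrm i\pi/3}$. So $A(B\circ W)$ has an eigenvalue $\nu\neq0$ with
$$2\operatorname{Re}(1/\nu)=2-\kappa^{1/3}.$$

If (iii) fails, then $|1-\omega\nu|>1$ by (3.1). This persists when the zeros of $W$ are replaced by a small positive number. By Lemma 3.2 (b) and (c), (ii) fails.

Finally, if $\kappa>8$, then $\operatorname{Re}\nu<0$, and Lemma 3.4 applies. ∎

The case $\omega=1$ determines exactly when the theorem of O'Leary and White extends to both types.

**Corollary 4.7.** *Let $A$ be monotone. Then $\rho(H)<1$ for every mixed multisplitting if and only if each component of $A^{-1}$ has order one or equals, up to row and column permutations, $D_1K_0D_2$. Here $K_0$ is the matrix (1.3), and $D_1,D_2$ are positive diagonal matrices.*

*Proof.* The condition is $\kappa(A)\le1$. An arrowhead has value at most one exactly when $q=2$ and $u_1v_1/d_1=u_2v_2/d_2$. These arrowheads are the positive diagonal scalings of $K_0$. ∎

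**Corollary 4.8.** *A monotone matrix $A$ has a strongly divergent multisplitting of type II in each of the following cases:*

*(i) $A^{-1}$ has a component of order greater than ten;*

*(ii) $A$ is an M-matrix that is not permutation similar to a triangular matrix.*

*The number ten cannot be lowered.*

*Proof.* A component of order greater than ten has value at least nine. On the other hand, an arrowhead of order ten with equal shares has value eight. In case (ii), the Frobenius normal form of $A$ has an irreducible diagonal block of order at least two. Its inverse is an entrywise positive component of $A^{-1}$, so $\kappa(A)=\infty$. Apply Theorem 4.6 (b). ∎

The exceptional matrix $K_0$ lies in a family that displays both thresholds.

**Example 4.9.** For $t>0$, let
$$A^{-1}=\begin{pmatrix}t&0&1\\0&1&1\\1&1&0\end{pmatrix},\qquad\text{so that}\quad\kappa(A)=\max\{t,1/t\}.$$
All mixed multisplittings converge without relaxation exactly when $t=1$. A common relaxation parameter exists exactly when $1/8<t<8$. For $t=1/8$ and $t=8$, each mixed multisplitting converges for some $\omega$, but no single $\omega$ serves them all. For $t\notin[1/8,8]$, there is a strongly divergent one.

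## 5. Mixed multisplittings of rectangular matrices

We first consider matrices of arbitrary rank whose two projectors are nonnegative. Let $A\ne0$ be semimonotone of rank $r$, with $A^\dagger A\ge0$ and $AA^\dagger\ge0$. By Theorem 2.2, we can write $A^\dagger A=LL^T$ and $AA^\dagger=QQ^T$, where $L,Q\ge0$ have $r$ orthonormal columns. Put $A_0=Q^TAL$.

**Theorem 5.1.** *Let $A\neq0$ be semimonotone, with $A^\dagger A\ge0$ and $AA^\dagger\ge0$. Then $A_0$ is monotone, and assertions (a) and (b) of Theorem 4.6 hold for $A$ with $\kappa=\kappa(A_0)$.*

*Proof.* We have $A=QA_0L^T$, so $A_0$ is nonsingular and $A_0^{-1}=L^TA^\dagger Q\ge0$. The proper splittings of $A$ are given by $U=QU_0L^T$ with $U_0$ nonsingular. With $V_0=U_0-A_0$,
$$U^\dagger=LU_0^{-1}Q^T,\qquad U^\dagger V=LU_0^{-1}V_0L^T,\qquad VU^\dagger=QV_0U_0^{-1}Q^T .$$
Since $L,Q\ge0$ and $L^TL=Q^TQ=I$, this correspondence preserves each type in both directions.

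The columns of $L$ have disjoint supports, so the matrices $L^TE_kL$ are nonnegative and diagonal, with sum $I$. Every family of weights for $A_0$ arises in this way: take each $E_k$ constant on each support.

Let $H_0$ be the iteration matrix of the resulting multisplitting of $A_0$. Then $H=(HL)L^T$ and $L^T(HL)=H_0$. Thus $H$ has the eigenvalues of $H_0$ together with $n-r$ zeros. These zeros contribute only the eigenvalue $1-\omega$ to $H_\omega$, so Theorem 4.6 gives the result. ∎

For matrices of full row rank, we now drop the condition on $A^\dagger A$ and ask when the pattern of $A^\dagger$ alone guarantees convergence. A column *meets* a row if their common entry is nonzero. A row is *private* if it meets exactly one column, and *shared* if it meets more than one.

**Definition 5.2.** A pattern $Z$ is of *star form* if, after permuting rows and columns,
$$Z=\begin{pmatrix}T&*\\0&F\end{pmatrix},\tag{5.1}$$
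where

(i) $T$ is square and upper triangular with unit diagonal,

(ii) each column of $F$ meets at least two rows of $F$, at most one of which is shared.

The block $*$ is arbitrary. The block $T$ may be absent, and $F$ may have no columns.

**Theorem 5.3.** *Let $Z$ be an $n\times m$ pattern. Let $\mathcal A(Z)$ be the set of semimonotone $A\in\mathbb R^{m\times n}$ of rank $m$ for which $A^\dagger$ has pattern $Z$, and assume that this set is nonempty.*

*(a) If $Z$ is of star form, then $\rho(H_\omega)<1$ for every $A\in\mathcal A(Z)$, every mixed multisplitting of $A$, and every $\omega\in(0,2)$.*

*(b) Otherwise, some $A\in\mathcal A(Z)$ has a strongly divergent multisplitting of type II.*

*Proof.* (a) Let $B=A^\dagger$ be arranged as in (5.1), and let $Y$ be a complex matrix whose pattern is contained in $Z$. Denote their diagonal blocks by $B_1,B_2$ and $Y_1,Y_2$. Every nonzero maximal minor of $B$ uses all rows of $T$. The Cauchy–Binet formula therefore gives
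$$\det(B^TY)=\det B_1\,\det Y_1\,\det(B_2^TY_2).$$
For a column $j$ of $F$, let $\Delta_j=\sum_ib_{ij}y_{ij}$, where $i$ runs over the private rows of $F$. The shared rows of $F$ have disjoint supports. So $B_2^TY_2$ is $\operatorname{diag}(\Delta_j)$ plus matrices of rank at most one on disjoint diagonal blocks. If all $\Delta_j\ne0$, then
$$\det(B_2^TY_2)=\prod_j\Delta_j\prod_{i\text{ shared}}\Big(1+\sum_j\frac{b_{ij}y_{ij}}{\Delta_j}\Big).\tag{5.2}$$

First take $Y=G$. Each $U_k^\dagger$ has rank $m$ and pattern contained in $Z$, so its upper left block has a positive diagonal. It also has the same range as $B$, and hence the same zero rows. It is therefore positive at the nonzero position of each private row of $F$. Both properties pass to $G$, so $\det(B^TG)>0$.

Next take $Y=B+sG$ with $\operatorname{Re}s>-1$. Where $b_{ij}>0$, the number $b_{ij}y_{ij}=b_{ij}^2(1+sw_{ij})$ is a nonzero element of the sector spanned by $1$ and $1+s$. This sector has angle less than $\pi/2$. Hence $\det Y_1\ne0$, each $\Delta_j$ is a nonzero element of the sector, and each quotient in (5.2) has nonnegative real part. Thus $\det(B^TY)\ne0$, and Lemma 3.2 (d) proves (a).

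(b) Suppose that no such $A$ exists. We show that $Z$ is of star form. By Lemma 3.4, every $B\ge0$ of rank $m$ with pattern $Z$ is admissible. By continuity of eigenvalues, so is every $B\ge0$ of rank $m$ whose pattern is contained in $Z$.

*Step 1: two obstructions.* Let $C_l$ be the permutation matrix of a cycle of length $l\ge2$. Both
$$I+3C_l\qquad\text{and}\qquad\begin{pmatrix}1&0&0\\\sqrt{105}&1&0\\0&1&1\\0&0&1\end{pmatrix}\tag{5.3}$$
have full column rank. Let $W$ be $1$ on the main diagonal and $0$ elsewhere, and put $z=1+1/\zeta$. Up to nonzero factors, the determinants (3.2) are
$$z^l-(-3)^l\qquad\text{and}\qquad z^3+z^2+z+105=(z+5)(z^2-4z+21).$$
Each has a zero with $\operatorname{Re}z>1$, which corresponds to $\operatorname{Re}\zeta>0$. So neither matrix is admissible. This remains true after taking a direct sum with an identity matrix and appending zero rows.

*Step 2: chains.* As long as a column of the remaining part of $Z$ has exactly one nonzero entry, move this entry to the leading position and set its row and column aside. This produces the form (5.1) with property (i). Since $\mathcal A(Z)\ne\emptyset$, $F$ is the pattern of a matrix of full column rank. Each column of $F$ therefore meets at least two rows of $F$.

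Moreover, $F$ has a *matching*: an injective map $\mu$ from its columns to its rows such that each column $j$ meets $\mu(j)$. Given $\mu$, call a sequence of columns $j_1,j_2,\dots$ a *chain* if $j_t\ne j_{t+1}$ and $j_t$ meets $\mu(j_{t+1})$ for each $t$.

We claim that no matching has a chain with three terms. A chain can always be extended unless its last column meets an unmatched row. Starting from three terms, we would thus find either a closed chain through $l\ge2$ distinct columns, or a chain of three distinct columns whose last one meets an unmatched row. These give the two patterns in (5.3). Place the corresponding matrix there, put ones at the other matched positions and on the diagonal of $T$, and put zeros elsewhere. The result has rank $m$, has pattern contained in $Z$, and is not admissible. This contradiction proves the claim.

*Step 3: shared rows.* Suppose that a column $c$ of $F$ meets two shared rows $i_1,i_2$ of $F$. Choose columns $j_1,j_2\ne c$ that meet $i_1,i_2$, respectively.

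There is a matching with $\mu(c)=i_1$. To see this, start from any matching. If $i_1=\mu(d)$ with $d\ne c$, then the chain $(c,d)$ cannot be extended. So $d$ meets an unmatched row and can be moved there. Once $i_1$ is unmatched, move $c$ to it.

If $i_2$ is now unmatched, move $j_2$ to it. In either case $i_2=\mu(d')$ for some $d'\ne c$. Then $(j_1,c,d')$ is a chain with three terms, contrary to Step 2. Hence $Z$ is of star form. ∎

The last example is covered by Theorem 5.3 but not by Theorem 5.1.

**Example 5.4.** In Section 3 of [8], the matrix
$$A=\begin{pmatrix}3&-3&6\\3&6&-3\end{pmatrix},\qquad A^\dagger=\frac19\begin{pmatrix}1&1\\0&1\\1&0\end{pmatrix},$$
is shown to have a splitting of type II that is not of type I. The projector $A^\dagger A$ has negative entries, but the pattern of $A^\dagger$ is of star form. Every mixed multisplitting of $A$ therefore converges for all $\omega\in(0,2)$.

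## 6. Conclusions

The two types of proper weak regular splittings converge for the same matrices, but they can be combined freely only in special cases. For a monotone matrix, the parameters $\omega\in(0,2)$ that work for all mixed multisplittings are exactly those with $\omega\le2-\kappa(A)^{1/3}$ (Theorem 4.6). The same criterion applies, through $A_0$, to semimonotone matrices with nonnegative projectors (Theorem 5.1). For full row rank, the patterns of $A^\dagger$ that force convergence are those of star form (Theorem 5.3).

Two questions are not settled here. We have not classified individual rectangular matrices for which $A^\dagger A$ or $AA^\dagger$ has a negative entry. Also, our divergent multisplittings use up to $n$ splittings, and the answer may differ when the number of splittings is fixed in advance.
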